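# The Sharp Rank Exponent of Random Diagonal State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized diagonal state-space model has few significant Hankel singular values. Suppose its $n$ poles are i.i.d. and fall within distance $\rho$ of the unit circle with probability $\mathcal O(\rho^\alpha)$, where $0<\alpha\le1$, and that its residues are Gaussian. Yu, Mahoney, and Erichson bounded the $\epsilon$-rank of this system by $\mathcal O(n^{1/(1+\alpha)}\ln n)$. Under the same assumptions, we lower the exponent for every fixed $0<\epsilon<1$ to
$$\beta_*=\frac{1}{\alpha-1+2/\sqrt{1-\epsilon^2}},$$
and we construct a pole distribution showing that $\beta_*$ is optimal. The proof eliminates the poles one scale at a time. We also show that for a rotation-invariant distribution with an exact power tail, the $\epsilon$-rank converges to a geometric random variable with mean $\epsilon^{-\alpha}$. This covers poles drawn uniformly from the disk, for which the earlier bound is $\mathcal O(\sqrt n\ln n)$.

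## 1 Introduction

Diagonal state-space models (SSMs) such as S4D [2] process sequences with linear, time-invariant (LTI) systems
$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k,\qquad \mathbf y_k=\mathbf C\mathbf x_k+\mathbf D\mathbf u_k,\qquad \mathbf A=\operatorname{diag}(a_1,\dots,a_n).$$
The number of states can greatly overstate what such a system expresses. When its Hankel singular values decay quickly, a much smaller system has nearly the same input-output map [3].

Yu, Mahoney, and Erichson [1] used this observation to explain why SSMs are sensitive to initialization. Their Theorem 1 shows that, for a fixed tolerance and failure probability, a random diagonal system has numerical rank $\mathcal O(n^{1/(1+\alpha)}\ln n)$. It does not say whether any pole distribution attains this rate. We find the exact worst-case exponent, and we show that regular distributions lie far below it.

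**Related Work.** The bound of [1] is the best one we know for this model. Liu et al. [4] prove that the Gram matrix of the normalized modes has a bounded participation ratio when the poles stay in a compact subdisk. Their result does not involve the residues or poles approaching the circle. Nishry and Paquette [5] estimate norms of Gaussian Hankel matrices through bounded mean oscillation (BMO), and Sen and Virág [6] trace the norm of a random Toeplitz matrix to rare, localized fluctuations. Both viewpoints inform our analysis of a single scale.

Our elimination step is a Schur complement argument. It produces the variance correction familiar from free probability [7, 8]. We also borrow the conjugate-linear view of Hankel operators (see, e.g., [9]), the IMS localization formula from spectral theory, and the standard device of averaging over shifted grids. The proof of our second theorem follows the heavy-tail method of Soshnikov [10].

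**Contributions.**

1. Under the hypotheses of [1, Theorem 1], we prove that the $\epsilon$-rank is at most $n^{\beta_*+o(1)}$. This improves the earlier bound by a power of $n$ for every fixed $\epsilon$.
2. We construct a pole distribution that attains $\beta_*$.
3. For rotation-invariant distributions with power tails, we find the limiting law of the $\epsilon$-rank, which does not grow with $n$.

## 2 Preliminaries

Let $\mathbb D$ be the open unit disk. We assume that the poles $a_j\in\mathbb D$ are i.i.d. with law $F$, and that the residues $\xi_j=b_jc_j$ are i.i.d. $\mathcal N(0,1)$ and independent of the poles. The Hankel operator of the system $\Gamma_n$ and its $\epsilon$-rank are
$$\mathbf H_{k,l}=\mathbf C\mathbf A^{k+l}\mathbf B=\sum_{j=1}^n\xi_ja_j^{k+l}\quad(k,l\ge0),\qquad \operatorname{rank}_\epsilon(\Gamma_n)=\#\{k:\sigma_k(\mathbf H)>\epsilon\,\sigma_1(\mathbf H)\}.$$
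Set $w(a)=(1-|a|^2)^{-1}$ and $w_j=w(a_j)$. The $j$th pole contributes a rank-one operator of norm $|\xi_j|w_j$. We write $\Lambda=\ln n$ and call $\Lambda^{-1}\ln w(a)$ the *depth* of $a$. Deeper poles are closer to the circle.

Let $\mathcal F(\alpha,K)$ be the set of laws with $\mathbb P(w(a)>t)\le Kt^{-\alpha}$ for all $t\ge1$. The assumption of [1], that $\mathbb P(|a|>1-\rho)=\mathcal O(\rho^\alpha)$, holds exactly when $F\in\mathcal F(\alpha,K)$ for some $K$.

## 3 Finding the Exponent: Numerical Ranks of Random LTI Systems

### 3.1 Every Pole Distribution Falls Short of $n^{1/(1+\alpha)}$

**Theorem 1.** Let $0<\alpha\le1$, $0<\epsilon<1$, and $\beta_*=\big(\alpha-1+2/\sqrt{1-\epsilon^2}\big)^{-1}$.

(a) For every $K>0$ and $\beta>\beta_*$,
$$\lim_{n\to\infty}\ \sup_{F\in\mathcal F(\alpha,K)}\mathbb P\big(\operatorname{rank}_\epsilon(\Gamma_n)>n^\beta\big)=0 .$$

(b) There is a rotation-invariant $F\in\mathcal F(\alpha,1)$, independent of $n$, such that $\ln\operatorname{rank}_\epsilon(\Gamma_n)/\ln n\to\beta_*$ in probability along a sequence of dimensions $n\to\infty$.

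The proof is in Appendices A–D. When $\alpha=1$, the exponent drops from $1/2$ to $\sqrt{1-\epsilon^2}/2$. For small $\epsilon$, the gain in the exponent is about $\epsilon^2/(1+\alpha)^2$, and part (b) shows that no larger gain is possible.

Here is an informal account of the formula. Normalize $\sigma_1=1$ and compare $\mathbf H$ with $R\mathbf H$, starting from $R=1/\epsilon$ at the largest depth $L$. A layer of poles with depth $y$ and thickness $\delta$ has about $n^y$ independent pieces. None of them can have norm much above one, which limits their variances. At this limit, eliminating the layer amplifies the rest of $\mathbf H$ by $1+\delta/y$, and the rest of $R\mathbf H$ by $1+R^2\delta/y$. The ratio of the two operators therefore obeys
$$-R'(y)=\frac{R^3-R}{y},\qquad\text{so that}\qquad 1-R(y)^{-2}=(1-\epsilon^2)\frac{L^2}{y^2}.$$
The solution blows up at depth $\beta=L\sqrt{1-\epsilon^2}$, where $n^\beta$ singular values cross the threshold. The tail assumption supplies enough poles for this profile when $2L\le1+(1-\alpha)\beta$. Together, the two relations give $\beta_*$.

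### 3.2 Regular Pole Distributions Give Bounded Ranks

The distribution in Theorem 1(b) leaves long ranges of depths empty. With a regular tail, a few extreme poles dominate instead.

**Theorem 2.** Let $F$ be rotation-invariant, and suppose that $t^\alpha\,\mathbb P(w(a)>t)$ has a finite positive limit as $t\to\infty$, where $0<\alpha<2$. Then, for $0<\epsilon<1$ and every integer $k\ge0$,
$$\lim_{n\to\infty}\mathbb P\big(\operatorname{rank}_\epsilon(\Gamma_n)>k\big)=(1-\epsilon^\alpha)^k .$$

The proof is in Appendix E. The uniform distribution on $\mathbb D$, called $\texttt{init}_2$ in [1], has $\mathbb P(w>t)=1/t$. Its $\epsilon$-rank thus converges in distribution to a geometric variable with mean $1/\epsilon$.

## 4 Conclusion

We determined the worst-case growth exponent of the numerical rank of a random diagonal LTI system, and the limiting rank under regular tails. Both results strengthen the case made in [1] that random diagonal initializations use their states poorly. Our theorems are asymptotic with $\epsilon$ fixed. The regime in which $\epsilon$ shrinks with $n$ is not settled here.

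# Appendix

Appendix A sets up the notation and lists the results we quote. Appendix B studies one layer of poles. Appendices C and D prove the two parts of Theorem 1, and Appendix E proves Theorem 2.

Throughout, $C$ and $c$ are positive absolute constants, and $n$ is large in terms of all fixed parameters. We write "whp" for "with probability tending to one." In Appendices A and B, the poles and coefficients are deterministic and may vary arbitrarily with $n$, so the estimates are uniform in them.

## A More background on Gaussian Hankel operators

### A.1 Hankel operators as quadratic forms

Identify $\ell^2$ with the Hardy space $H^2$. Arc length on the circle $\mathbb T$ and area $dA$ on $\mathbb D$ are normalized to have mass one. The unit vectors $k_a(z)=w(a)^{-1/2}/(1-\bar az)$ satisfy $\langle f,k_a\rangle=w(a)^{-1/2}f(a)$, and we write $k_j=k_{a_j}$. We view $H^2$ as a real Hilbert space with inner product $(f,g)=\operatorname{Re}\langle f,g\rangle$ and adjoint $Z^\top$.

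A *series* with at most $n$ poles $a_j$ and coefficients $\gamma_j\in\mathbb C$ is the symmetric, conjugate-linear operator
$$X=\sum_j\xi_jG_j,\qquad G_jf=\overline{\gamma_j\langle f,k_j\rangle}\,k_j .$$
Put $p_j(x)=w_j^{-2}|x-a_j|^{-2}\le4$ for $x\in\mathbb T$. By the Poisson formula,
$$X[f]:=(Xf,f)=\operatorname{Re}\sum_j\xi_j\gamma_jw_j^{-1}f(a_j)^2=\operatorname{Re}\int_{\mathbb T}f^2\sum_j\xi_j\gamma_jp_j. \tag{1}$$
Up to complex conjugation of its output, $X$ is a Hankel matrix, and $\gamma_j=w_j$ gives $\mathbf H$. Since $X(if)=-iXf$, the spectrum of $X$ is symmetric, and its positive eigenvalues are the singular values of that matrix. Let $N(X,t)$ count the eigenvalues above $t$. Weyl's inequality reads $N(X+Y,s+t)\le N(X,s)+N(Y,t)$.

Define
$$\nu=\sum_j|\gamma_j|^2\delta_{a_j},\qquad T=\mathbb EX^2=\sum_j|\gamma_j|^2\langle\cdot,k_j\rangle k_j,\qquad v(X)=\sup_{\|f\|=1}\operatorname{Var}X[f].$$
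We call $\nu$ the *mass*. The expected sum of the squared singular values is $\nu(\mathbb D)$. We have $v(X)\le\nu(\mathbb D)$, and deleting poles cannot increase $v$. Testing with $k_z$ and $e^{i\pi/4}k_z$ gives
$$\sum_j|\gamma_j|^2|\langle k_z,k_j\rangle|^4\le2v(X),\qquad z\in\mathbb D. \tag{2}$$

Let $u$ be a weight on $\mathbb T$, bounded above and away from zero. Let $U$ be the outer function with $|U|=u$ and $U(0)>0$. We write $X^u$ for the series with coefficients $\gamma_j/U(a_j)$, so that $(X^u)^{u'}=X^{uu'}$. Since $X^u[U^{1/2}f]=X[f]$,
$$N(X^u,1)=\max\Big\{\dim_{\mathbb R}\mathcal V:\ X[f]>\int u|f|^2\ \text{ for all } f\in\mathcal V\setminus\{0\}\Big\}. \tag{3}$$
In particular, this count is nonincreasing in $u$.

### A.2 Quoted results

- **Gaussian concentration** [11]. An $l$-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2l^2)}$. The norm $\|X\|$ is $\sqrt{v(X)}$-Lipschitz.
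- **Lévy's inequality** [11]. Independent symmetric random vectors satisfy $\mathbb P(\max_i\|X_i\|>t)\le2\mathbb P(\|\sum_i X_i\|>t)$. Hence, if $\|X\|\le t$ whp and the $X_i$ are disjoint subseries of $X$, then
$$\sum_i\mathbb P\big(\sqrt{v(X_i)}\,|\xi_1|>t\big)\le\sum_i\mathbb P(\|X_i\|>t)\to0. \tag{4}$$
- **Anderson's inequality** [12]. Multiplying the coefficients by numbers in $[0,1]$ cannot decrease $\mathbb P(\|X\|\le t)$.
- **Matrix Khintchine and Chernoff inequalities** [13]. For at most $n$ operators $Z_j$ of real rank at most two,
$$\mathbb E\Big\|\sum\xi_jZ_j\Big\|^2\le C\Lambda\max\Big(\Big\|\sum Z_jZ_j^\top\Big\|,\Big\|\sum Z_j^\top Z_j\Big\|\Big).$$
Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $r$, whose mean has norm at most $m$. For $0<t\le1$, its norm exceeds $(1+t)m$ with probability at most $de^{-t^2m/(3r)}$.
- **Carleman's inequality** [14]. $\int_{\mathbb D}|f|^4dA\le\|f\|^4$ for $f\in H^2$.
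- **Bonsall's theorem** [15]. Every Hankel operator satisfies $\|X\|\le C\sup_{z\in\mathbb D}\|Xk_z\|$.
- **Maximal functions** [16, 17]. The uncentered Hardy–Littlewood maximal function satisfies $|\{\mathcal M\Phi\ge t\}|\le C\|\Phi\|_1/t$. On every arc, the mean of $(\mathcal M\Phi)^{1/2}$ is at most $C$ times its essential infimum.
- **Outer functions and BMO** [17, Ch. VI]. For an arc $I$, let $z_I$ be the point on the radius to its midpoint with $1-|z_I|=|I|$. With $U$ and $u$ as above, both $(1-|z|^2)|(\ln U)'(z)|$ and $\big|\ln|U(z_I)|-|I|^{-1}\int_I\ln u\big|$ are at most $C\|\ln u\|_{\rm BMO}$.

### A.3 Cells and light series

For $k\ge0$, cut $\{2^k\le w<2^{k+1}\}$ into $2^k$ equal sectors, called *cells*. Their hyperbolic diameters are bounded. A series is *$M$-light* if $\nu(Q)\le M/\Lambda$ for every cell $Q$.

**Lemma 1.** Fix $M,\delta>0$.

(a) Each cell $Q$ has an orthonormal sequence $(\phi_r)_{r\ge0}$ such that $k_a=\sum_ru_r(a)\phi_r$ with $|u_r(a)|\le e^{-cr}$ for $a\in Q$. If $|\gamma_j|\le n^{\mathcal O(1)}$, then whp every subseries occupying $m$ cells is within $1/n$ of a symmetric operator of real rank at most $m\Lambda^2$.

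(b) An $M$-light series has $v(X)\le CM/\Lambda$. If its depths lie in an interval of length $\delta$, then $\|T\|\le\sup_x\sum_j|\gamma_j|^2p_j(x)\le CM\delta$.

(c) If $\|X\|\le2$ whp, then at most $n^{C/M}$ cells have $\nu(Q)\ge M/\Lambda$.

*Proof.* (a) For a disk automorphism $\varphi$, the unitary $f\mapsto(\varphi')^{1/2}f\circ\varphi$ permutes the vectors $k_a$ up to phases. Use it to move $Q$ into a fixed compact disk, and expand in monomials. For the second claim, compress to the span of the first $\lfloor\Lambda^2/2\rfloor$ vectors of each occupied cell. The error is at most $Ce^{-c\Lambda^2}\sum|\xi_j\gamma_j|$.

(b) Subharmonicity bounds $w(a)^{-2}|f(a)|^4$ by $C\int|f|^4dA$ over the disk of radius $(1-|a|)/2$ about $a$. The cells enlarged by these disks have bounded overlap, so (1) and Carleman's inequality bound $v(X)$. Subharmonicity also gives $|\langle f,k_j\rangle|^2\le\int|f|^2p_j$. Finally, each of the at most $C\delta\Lambda$ occupied dyadic annuli contributes at most $(CM/\Lambda)\sum_{i\ge1}i^{-2}$ to $\sum_j|\gamma_j|^2p_j(x)$.

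(c) By (2) with $z\in Q$, the subseries in such a cell has $v\ge cM/\Lambda$. It therefore contributes at least $n^{-C/M}$ to (4) with $t=2$. ∎

## B One layer of poles

Fix $M>0$, $0<\delta\le1$, and $0<\tau<\delta/2$, and let $y$ range over a compact subset of $(0,\infty)$. A *layer* on $[y,y+\delta]$ with margin $\tau$ is an $M$-light series $X$ with depths in $[y+\tau,y+\delta-\tau]$.

Partition $\mathbb T$ into $3\lceil n^{y+\tau/3}\rceil$ equal arcs $I$. Let $X_I$ be the subseries of poles *over* $I$, meaning $a_j/|a_j|\in I$. Let $X_{3I}$ be the subseries over $I$ and its two neighbors. The *density* of $X$ is the step function $S$ whose value on $I$ is
$$S_I=|I|^{-1}\sum_{a_j\text{ over }I}|\gamma_j|^2/w_j .$$
Let $P$ and $P'$ project onto the polynomials of degree less than $n^y$ and less than $d=\lceil n^{y+2\tau/3}\rceil$, respectively.

The first two lemmas describe how a layer acts on low frequencies. The third counts its large eigenvalues, and the fourth eliminates it.

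**Lemma 2.** Uniformly in $I$, we have $S_I\le(2+o(1))\,\delta\Lambda\,v(X_I)\le CM\delta$. Uniformly in $f=Pf$, we have $(Tf,f)=\int S|f|^2+o(1)\|f\|^2$.

*Proof.* Let $\Omega$ be the set of points with depth in $[y,y+\delta]$ and angular distance at most $n^{-y-\tau/2}$ from $I$. Then $\int_\Omega w\,dA=(1+o(1))|I|\delta\Lambda$. For a pole $a$ over $I$,
$$\int_{\mathbb D}|\langle k_z,k_a\rangle|^4w(z)\,dA=w(a)^{-2}\int_{\mathbb D}\frac{1-|z|^2}{|1-\bar az|^4}\,dA=w(a)^{-2}\sum_{k\ge0}\frac{k+1}{k+2}|a|^{2k}=\frac{1-o(1)}{w(a)} .$$
Outside $\Omega$, either $|1-\bar az|\ge cn^{\tau/2}/w(a)$ or $1-|z|^2\le n^{-\tau}/w(a)$. The first region contributes $\mathcal O(n^{-\tau/2})/w(a)$, because $1-|z|^2\le2|1-\bar az|$. The second contributes at most $n^{-\tau}/w(a)$, because $\int|1-\bar az|^{-4}dA=w(a)^2$. Integrating (2) for $X_I$ against $w\,dA$ over $\Omega$, and using Lemma 1(b), proves the first claim.

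For a pole $a$ over $I$ and $x\in I$, Taylor's formula gives
$$|f(a)-f(x)|\le g(x):=\sum_{k\ge1}(C|I|)^k|f^{(k)}(x)|/k!.$$
If $f=Pf$, then $\|g\|_2\le(e^{C|I|n^y}-1)\|f\|=o(1)\|f\|$. Since $(Tf,f)=\sum_j|\gamma_j|^2w_j^{-1}|f(a_j)|^2$, the error in the second claim is at most $\|S\|_\infty\int(2|f|g+g^2)$. ∎

**Lemma 3.** Whp,
$$\|P'XP'\|+\|P'(X^2-T)P'\|\le n^{-\tau/7},\qquad \|XP'\|^2+\|X^2P'\|\le CM\delta .$$

*Proof.* Put $b=\|T\|\le CM\delta$. For a deterministic linear or conjugate-linear operator $Z$, let $\omega(Z)=\max_j\|Z^\top k_j\|$. Then $\omega(P')^2\le\max_jd/w_j\le2n^{-\tau/3}$. Since $G_jf$ is a complex multiple of $k_j$, we have $\sum_jG_jZZ^\top G_j\preceq\omega(Z)^2T$. The Khintchine inequality therefore gives
$$\mathbb E\|Z^\top XZ_1\|\le C\sqrt{\Lambda b}\,\big(\omega(Z)\|Z_1\|+\omega(Z_1)\|Z\|\big). \tag{5}$$
It also gives the first bound in
$$\mathbb E\|X\|^2\le C\Lambda b,\qquad\mathbb E\,\omega(XZ)^2\le C\Lambda b\,\omega(Z)^2. \tag{6}$$
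The second holds because $\omega(XZ)$ is the largest norm among at most $n$ Gaussian vectors $Z^\top Xk_j$, each with second moment at most $b\,\omega(Z)^2$.

Let $\check X$ be an independent copy of $X$. Then $X'=(X+\check X)/\sqrt2$ and $X''=(X-\check X)/\sqrt2$ are independent copies of $X$, and $X^2-\check X^2=X'X''+X''X'$. By Jensen's inequality, every convex $\Phi$ satisfies
$$\mathbb E\,\Phi(X^2-T)\le\mathbb E\,\Phi(2X'X''). \tag{7}$$
Applying (5) conditionally with $Z_1=X''Z$, and then (6), gives
$$\mathbb E\|Z^\top(X^2-T)Z\|\le C\Lambda b\,\omega(Z)\|Z\|. \tag{8}$$
Taking $Z=Z_1=P'$ in (5) and (8) proves the first claim and shows that $\|XP'\|^2\le b+o(1)$ whp.

Finally, apply (8) conditionally to $X'$ with $Z=X''P'$, and use (6). This shows that $\|X'X''P'\|^2$ is at most $b^2$ plus a nonnegative term of mean $o(1)$. Now (7) with $\Phi(B)=(\|BP'\|-2b)_+$ gives $\|X^2P'\|\le3b+o(1)$ whp. ∎

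**Lemma 4.** For fixed $t>C\sqrt{M\delta}$, whp
$$N(X,t)\le n^{2\delta}\sum_I\exp\left(-\frac{(t-C\sqrt{M\delta})^2}{2v(X_{3I})}\right).$$

*Proof.* We first show that
$$\mathbb E\|X_{3I}\|\le C\sqrt{M\delta}. \tag{9}$$
Move $z_I$ to the origin by a disk automorphism. This turns $X_{3I}$ into a unitarily equivalent series $X'$ whose poles have $w\le C|I|n^{y+\delta-\tau}\le n^\delta$. The restriction of $X'$ to frequencies at least $n^{2\delta}$ has expected norm $o(1)$. If $w(z)\ge n^{3\delta}$, the part of $k_z$ below that frequency has norm $o(1)$. Bonsall's theorem thus gives
$$(1-o(1))\,\mathbb E\|X'\|\le C\,\mathbb E\sup_{w(z)\le n^{3\delta}}\|X'k_z\|+o(1).$$
By Lemma 1(a), the supremum over one cell has mean at most $\sum_re^{-cr}\mathbb E\|X'\phi_r\|\le C\sqrt{M\delta}$. It is also $\sqrt{CM/\Lambda}$-Lipschitz in $\xi$. There are $\mathcal O(n^{3\delta})$ cells, so concentration proves (9).

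Next we localize. Let $x_r$ run over the $(2d+1)$st roots of unity, let $I(r)$ be the arc containing $x_r$, and set
$$\chi_r(x)=(2d+1)^{-1}\sum_{|k|\le d}(x\bar x_r)^k.$$
These functions are real, $\sum_r\chi_r^2=1$, and $|\chi_r(x)|\le C/(d|x-x_r|)$. If $P'f=0$, then $\chi_rf\in H^2$, and (1) gives
$$X[f]=\sum_rX_{3I(r)}[\chi_rf]+\operatorname{Re}\int f^2\psi,\qquad\psi=\sum_j\xi_j\gamma_jp_j\theta_j . \tag{10}$$
Here $\theta_j$ is the sum of $\chi_r^2$ over those $r$ for which $a_j$ is not over $3I(r)$.

If $x$ is within $|I|/2$ of $a_j/|a_j|$, then $\theta_j(x)\le C/(d|I|)$. Otherwise, $p_j(x)\le C(w_j|I|)^{-2}$. In both cases $p_j\theta_j^2\le Cn^{-\tau/3}$, so $\mathbb E|\psi(x)|^2=\mathcal O(n^{-\tau/3})$ by Lemma 1(b). Whp, the Lipschitz constant of $\psi$ is polynomial in $n$. A union bound over a net of polynomial size then gives $\|\psi\|_\infty=o(1)$ whp.

For $t'>0$, call $I$ *bad* if $\|X_{3I}\|>t'$. Each $X_{3I}$ occupies $\mathcal O(n^{\delta-4\tau/3})$ cells, and each $I$ contains $\mathcal O(n^{\tau/3})$ points $x_r$. By Lemma 1(a), imposing at most $n^\delta$ real linear conditions on $f$ per bad arc makes the sum in (10) at most $t'\sum_r\|\chi_rf\|^2=t'\|f\|^2$. Moreover, Lemma 3 gives $\|X-(1-P')X(1-P')\|\le C\sqrt{M\delta}$. Hence, whp,
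$$N\big(X,t'+C\sqrt{M\delta}\big)\le n^\delta\,\#\{\text{bad arcs}\}.$$
By Markov's inequality, the last count is whp at most $n^\delta$ times its mean. We bound that mean using (9) and concentration. ∎

**Lemma 5.** Let $Y$ be an $\mathcal O(1)$-light series with depths at most $y-\tau$. Let $0<\eta<1/2$, suppose $M\delta\le c\eta$, and put $\zeta=C(M\delta)^{3/2}/\eta$. Then whp
$$N(Y^{1-S+\zeta},1)\ \le\ N(X+Y,1)\ \le\ N(X,1-\eta)+N(Y^{1-S-\zeta},1).$$

*Proof.* Let $s=CM\delta$ bound $S$, $\|XP\|^2$, and $\|X^2P\|$. Choose the constants so that $\zeta=8s^{3/2}/\eta$ and $s+\zeta\le1/2$. Whp $\|Y\|\le\Lambda$, by the Khintchine inequality. Also $\|Y-PYP\|=o(1)$ whp, since $\|(1-P)k_a\|\le\exp(-n^\tau/2)$ at the poles of $Y$. Write $h=Pf$. Lemmas 2 and 3 give, uniformly in $f$,
$$Y[f]=Y[h]+o(1)\|f\|^2,\qquad X[h]=o(1)\|h\|^2,\qquad\|Xh\|^2=\int S|h|^2+o(1)\|h\|^2 .$$

*Lower bound.* Take a subspace on which $Y[f]>\int(1-S+\zeta)|f|^2$ for $f\ne0$. Since $h\perp f-h$,
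$$\int(1-S)\big(|f|^2-|h|^2\big)\ge-2s\|h\|\|f-h\|+\tfrac12\|f-h\|^2\ge-2s^2\|h\|^2 .$$
Thus $Y[h]>\int(1-S)|h|^2+\frac\zeta2\|f\|^2$. Put $g=h+Xh$. As $\|Y\|\|PXP\|=o(1)$, we have $Y[g]=Y[h]+o(1)\|h\|^2$. Furthermore,
$$\|g\|^2-X[g]=\|h\|^2+X[h]-\|Xh\|^2-(X^2h,Xh)\le\int(1-S)|h|^2+(s^{3/2}+o(1))\|h\|^2 .$$
So $(X+Y)[g]>\|g\|^2$ whenever $f\neq0$. In particular, $f\mapsto g$ is injective, and (3) gives the lower bound.

*Upper bound.* Define $\tilde X=\min(X,1-\eta)$ by functional calculus. Then $X-\tilde X$ has rank $N(X,1-\eta)$, so it suffices to bound $N(\tilde X+Y,1)$. Put $B=1-\tilde X\succeq\eta$, and take a subspace on which $Y[f]>(Bf,f)$ for $f\neq0$. On it, $Y[h]>(1-o(1))(Bf,f)$, so $f\mapsto h$ is injective. The scalar inequality
$$(1-\min(x,1-\eta))^{-1}\le1+x+x^2+|x|^3/\eta$$
gives
$$(Bf,f)\ge2(f,h)-(B^{-1}h,h)\ge\|h\|^2-X[h]-\|Xh\|^2-\|Xh\|\|X^2h\|/\eta .$$
Hence $Y[h]>\int(1-S-\zeta)|h|^2$, and (3) applies again. ∎

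## C Proof of Theorem 1(a)

We reduce $\mathbf H$ to a stack of layers and eliminate the layers twice. The first elimination, at the level of $\sigma_1$, constrains their variances. The second, at the level of $\epsilon\sigma_1$, uses these constraints to count singular values.

Fix $\beta_*<\beta<1/(1+\alpha)$ and put $\ell=(1-(1+\alpha)\beta)/2$. The inequality $\beta>\beta_*$ is equivalent to $(1-\epsilon^2)(1+\ell/\beta)^2<1$. Choose $\eta$, the reciprocal of an integer, so small that
$$R=\frac1{\epsilon-5\eta},\qquad q(m,h)=(1-R^{-2})\Big(1+\frac hm\Big)^{2+2\eta}$$
satisfy $R>1$ and $q(\beta,\ell+\eta)<1$. Fix $M$ so that the exponent in Lemma 1(c) is at most $\beta/2$. Finally, take $\delta$ sufficiently small and $\tau=\eta\delta/2$. Constants in $\mathcal O(\cdot)$ do not depend on $\delta$ or $n$.

We show that $\operatorname{rank}_\epsilon(\Gamma_n)\le n^{\beta+7\eta}$ whp. This suffices, since $\beta-\beta_*$ and $\eta$ can be arbitrarily small.

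### C.1 Reducing to a stack of layers

By Markov's inequality and a union bound, whp and uniformly over $\mathcal F(\alpha,K)$,
$$\max_jw_j\le n^{2/\alpha},\qquad\#\{j:w_j\ge2^k\}\le\Lambda^2n2^{-\alpha k}\quad\text{for all }k\ge0 .$$
Condition on any such poles. Choose $\lambda$ with $\mathbb P(\|\mathbf H\|\le\lambda)=1/\Lambda$, and let $X^\circ$ be the series with coefficients $w_j/\lambda$. Then $\operatorname{rank}_\epsilon(\Gamma_n)\le N(X^\circ,\epsilon)$ whp.

Define $L$ by $n^L=\Lambda\lambda$. It is bounded, because $\lambda\le2\mathbb E\|\mathbf H\|\le2n^{1+2/\alpha}$. Anderson's inequality gives $1/\Lambda\le\mathbb P(w_j|\xi_j|\le\lambda)\le\lambda/w_j$, so every depth is at most $L$. Summing over dyadic annuli, the mass of $X^\circ$ satisfies
$$\nu(\text{depth}\le y)\le C\Lambda^4n^{1-2L+(2-\alpha)y},\qquad y\ge0. \tag{11}$$

*Shallow poles.* Let $y_*=\max(\beta,L-\ell)$. The subseries with depths at most $y_*$ has whp at most $n^{\beta+o(1)}$ eigenvalues above $\eta$. If $y_*=\beta$, this follows from Lemma 1(a). Otherwise, the exponent in (11) is $1-2\ell-\alpha y_*\le\beta$, and we apply Markov's inequality to the sum of the squared singular values. Remove this subseries. If nothing remains, we are done.

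*Heavy cells.* In each cell with mass above $M/\Lambda$, temporarily scale the coefficients down to mass $M/\Lambda$. By Anderson's inequality, the resulting light series has norm at most one with probability at least $1/\Lambda$. By Lemma 1(b) and concentration, its norm is at most $1+\eta$ whp. Lemma 1(c) now shows that at most $n^{\beta/2}$ cells were scaled. Remove them and call the remainder $X^\bullet$. By Lemma 1(a), whp
$$N(X^\circ,\epsilon)\le n^{\beta+o(1)}+N(X^\bullet,\epsilon-2\eta).$$
By Anderson's inequality, each deterministic subseries of $X^\bullet$ has norm at most $1+\eta$ whp.

*Margins.* For integers $0\le l<1/\eta$, obtain $X^{(l)}$ from $X^\bullet$ by deleting the depths in $\delta(l\eta+\mathbb Z)+[-\tau,\tau)$. Each pole is deleted exactly once, so $\sum_lX^{(l)}=(1/\eta-1)X^\bullet$. Weyl's inequality gives
$$N(X^\bullet,\epsilon-2\eta)\le\sum_lN\big(X^{(l)}/(1+\eta),\,\epsilon-4\eta\big).$$

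It remains to bound $N(Z,\epsilon-4\eta)$ for each $Z=X^{(l)}/(1+\eta)$. This series is $M$-light, and $\|Z\|\le1$ whp. It consists of layers with margin $\tau$ on intervals $[y_{i-1},y_i]$ of length $\delta$, for $1\le i\le J$, where
$$y_0\ge y_*-\delta,\qquad y_J\le L+\delta,\qquad y_J-y_0\le\ell+\eta .$$
In particular, $J$ is bounded independently of $n$.

### C.2 Constraining the variances

Set $W_J=Z$. Given $W_i$, write $W_i=X_i+Y_i$, where $X_i$ is its $i$th layer, with density $S_i$. Let $W_{i-1}$ be $Y_i^{1-S_i+\zeta}$ with all cells of mass above $M/\Lambda$ deleted.

If $\|W_i\|\le1$ whp, then $\|Y_i^{1-S_i+\zeta}\|\le1$ whp by the lower bound in Lemma 5. So at most $n^{\beta/2}$ cells are deleted, and $\|W_{i-1}\|\le1$ whp. By induction, every $W_i$ is $M$-light and has norm at most one whp. Its coefficients are deterministic and at most $2^J$ times the original ones in modulus.

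For an arc $I$ of layer $i$, let $v_I=v((X_i)_{3I})$ and $\pi_I=e^{-1/(2v_I)}$, with $\pi_I=0$ if $v_I=0$. The tripled arcs of a layer split into three disjoint families, and (4) applies to each. If $v_I\ge\Lambda^{-2}$, then $\pi_I\le C\Lambda\,\mathbb P(\sqrt{v_I}|\xi_1|>1)$. Otherwise, $\pi_I\le e^{-\Lambda^2/2}$. Summing over all layers gives
$$\sum_I\pi_I\le\Lambda. \tag{12}$$

We encode (12) in a slowly varying function on the circle. Put
$$\Phi=1+\sum_I\frac{\pi_I}{|I|}\mathbf 1_I,\qquad\mu=\frac{\ln\mathcal M\Phi}{\Lambda}\ge0 .$$
By the Coifman–Rochberg bound and Jensen's inequality, the mean of $\mu$ on any arc exceeds its essential infimum there by at most $C/\Lambda$. In particular, $\|\mu\|_{\rm BMO}\le C/\Lambda$.

For an arc of layer $i$, set $\mu_I=\operatorname{ess\,inf}_I\mu$ and $m_I=y_{i-1}-\mu_I$. Since $\mathcal M\Phi\ge n^{y_{i-1}}\pi_I$ on $I$, we have $1/(2v_I)\ge m_I\Lambda$. Lemma 2 then gives
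$$S_i\le(1+o(1))\,\delta/m_I\quad\text{on }I,\qquad\text{if }m_I>0. \tag{13}$$
An arc with $m_I\le m$ lies, up to a null set, in $\{\mathcal M\Phi\ge n^{y_{i-1}-m}\}$. So the weak-type inequality and (12) give
$$\#\{I\text{ in layer }i:\ m_I\le m\}\le n^{m+\delta}. \tag{14}$$

*Discard* every pole deleted in the construction of the $W_i$. Also discard, in each layer, the poles over its arcs with $m_I\le\beta$. A prime will denote restriction to the remaining poles. The discarded poles occupy at most $2Jn^{\beta+2\delta}$ cells, so whp
$$N(Z,\epsilon-4\eta)\le n^{\beta+3\delta}+N(RZ',1). \tag{15}$$

### C.3 Comparing the two eliminations

For $m\ge\beta$ and $0\le h\le\ell+\eta$, define
$$\rho(m,h)=(1-q(m,h))^{-1/2},\qquad g(m,h)=(1+\eta)\frac{\rho(m,h)^2-1}{m}.$$
Set $g(m,h)=g(\beta,h)$ for $m<\beta$. The function $g$ is bounded, Lipschitz, and nonincreasing in $m$. It is bounded away from zero for $m\le y_J$. For $t\ge0$, let
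$$r(t,y)=R\exp\int_y^{y_J}g(s-t,\,y_J-s)\,ds .$$
We have $\rho(m,0)=R$ and $(\partial_h-\partial_m)\ln\rho=g$. Therefore $r(t,y)=\rho(y-t,y_J-y)$ whenever $y-t\ge\beta$.

Define the weights $r_i(x)=r(\mu(x),y_i)$ and the series $V_i=(W_i')^{1/r_i}$. These series are $\mathcal O(1)$-light, with $V_J=RZ'$ and $V_0=0$. Let $\hat X_i$ be the $i$th layer of $V_i$, let $\hat S_i$ be its density, and put $\hat v_I=v((\hat X_i)_{3I})$.

Consider an arc of layer $i$ with $m_I>\beta$, and put $\rho_I=\rho(m_I,y_J-y_{i-1})$. Passing from $W_i'$ to $V_i$ multiplies the coefficients by $\Psi(a_j)$, where $\Psi$ is outer with modulus $r_i$. We have $\|\ln r_i\|_{\rm BMO}=\mathcal O(1/\Lambda)$, and the mean of $\ln r_i$ on $I$ is $\ln\rho_I+\mathcal O(\delta)$. The poles of the layer over $3I$ lie within hyperbolic distance $\mathcal O(\delta\Lambda)$ of $z_I$. By the quoted bounds for outer functions, at these poles
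$$\Psi(a_j)=\rho_I\,\frac{\Psi(z_I)}{|\Psi(z_I)|}\,(1+\mathcal O(\delta)).$$
A common phase does not change $v$. Applying Lemma 1(b) to the error term, we obtain
$$\hat S_i\le(\rho_I^2+\mathcal O(\delta))S_i\ \text{ on }I,\qquad\sqrt{\hat v_I}\le\rho_I\sqrt{v_I}+\mathcal O(\delta/\sqrt\Lambda). \tag{16}$$

Let $\hat\zeta=\mathcal O(\delta^{3/2})$ be the constant of Lemma 5 for $\hat X_i$. We claim that, almost everywhere,
$$\frac{1-\hat S_i-\hat\zeta}{r_i}\ge\frac{1-S_i+\zeta}{r_{i-1}} . \tag{17}$$
Taking logarithms, it suffices to show that $\ln(r_{i-1}/r_i)$ exceeds $\hat S_i-S_i$ by a fixed positive multiple of $\delta$. On arcs with $m_I\le\beta$, this holds because $\hat S_i=0$ and $g$ is bounded below. On any other arc, $\mu\ge\mu_I$ and the monotonicity of $g$ give
$$\ln\frac{r_{i-1}}{r_i}\ge(1+\eta)\frac{\rho_I^2-1}{m_I}\,\delta-\mathcal O(\delta^2),$$
while (13) and (16) give
$$\hat S_i-S_i\le\frac{\rho_I^2-1}{m_I}\,\delta+\mathcal O(\delta^2).$$
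This proves (17).

We have $V_i=\hat X_i+(Y_i')^{1/r_i}$ and $V_{i-1}=(Y_i')^{(1-S_i+\zeta)/r_{i-1}}$. The upper bound in Lemma 5, together with (3) and (17), yields $N(V_i,1)\le N(\hat X_i,1-\eta)+N(V_{i-1},1)$. Hence, whp,
$$N(RZ',1)\le\sum_{i=1}^JN(\hat X_i,1-\eta). \tag{18}$$

### C.4 Counting the large eigenvalues

Fix $i$ and put $h=y_J-y_{i-1}$. By Lemma 4, whp
$$N(\hat X_i,1-\eta)\le n^{2\delta}\sum_I\exp\big(-(1-2\eta)^2/(2\hat v_I)\big). \tag{19}$$
By (14), arcs with $m_I\le\beta$ contribute at most $n^{\beta+\delta}$ to the sum. Among the other arcs, those with $v_I\le\delta/\Lambda$ have $\hat v_I=\mathcal O(\delta/\Lambda)$. There are $n^{\mathcal O(1)}$ of them, so they contribute $o(1)$ when $\delta$ is small.

Call the remaining arcs *active*. By (16), an active arc contributes at most $\pi_I^{(1-5\eta)/\rho_I^2}$. Its tripled arc carries mass at least $\delta/\Lambda$ in $X_i$. By (11) and $L\ge y_J-\delta$, there are therefore at most $n^{1-2h-\alpha y_{i-1}+5\delta}$ active arcs.

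Group the active arcs according to $m<m_I\le m+\delta$, where $m\in\{\beta,\beta+\delta,\dots\}$ and $m\le y_{i-1}$. By (14), a group has at most $n^{m'+5\delta}$ members, where
$$m'=\min(m,\ 1-2h-\alpha y_{i-1}).$$
If $m'\le\beta$, the group contributes at most $n^{\beta+5\delta}$.

Suppose $m'>\beta$. Since $m'\le y_{i-1}$, we have $(1+\alpha)m'+2h\le1$. In particular, $m'\le1$ and $h\le\ell$. Put $s=(1-5\eta)(1-q(m',h))$. As $\rho_I^{-2}\ge1-q(m',h)$, Hölder's inequality and (12) bound the contribution of the group by
$$\sum\pi_I^s\le\Lambda\,n^{(m'+5\delta)(1-s)}\le\Lambda\,n^{m'q(m',h)+5\eta+5\delta}.$$
The function $(1+(1-\alpha)t)^2/(4t)$ decreases on $(0,1]$, so
$$m'\Big(1+\frac h{m'}\Big)^2\le\frac{(1+(1-\alpha)m')^2}{4m'}\le\frac{(1+(1-\alpha)\beta)^2}{4\beta}=\beta\Big(1+\frac\ell\beta\Big)^2 .$$
Since also $h/m'\le\ell/\beta$, we get $m'q(m',h)\le\beta q(\beta,\ell)<\beta$.

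The number of groups is bounded independently of $n$, so (19) is at most $n^{\beta+6\eta}$ for small $\delta$. Combining this with (18), (15), and Section C.1 gives $\operatorname{rank}_\epsilon(\Gamma_n)\le n^{\beta+7\eta}$ whp. All estimates were uniform in the conditioned poles, which proves part (a). ∎

## D Proof of Theorem 1(b)

We first build layers that attain the bound in Lemma 2. We then stack them for one dimension $n$, and finally combine the stacks into a single distribution.

Fix $0<\beta<\beta_*$ and put $\kappa=(1+(1-\alpha)\beta)/2\in[1/2,1)$. Since $\kappa\sqrt{1-\epsilon^2}>\beta$, we can fix $L<\kappa$ with $L\sqrt{1-\epsilon^2}>\beta$. Let $\lambda^2=c_0\Lambda n^{2\kappa}$, where the constant $c_0>0$ is chosen below.

**Lemma 6.** Let $y+\delta\le L$ and fix an *intensity* $D>0$. Suppose $F$ has density $c_0Dn^{2\kappa-1}$ with respect to $dA$ on the annulus $\mathcal A$ of depths $[y+\tau,y+\delta-\tau]$. Let $X$ be the series of the poles in $\mathcal A$, with coefficients $w_j/\lambda$. Whp over the poles, $X$ is $CD$-light,
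$$\|S-D(\delta-2\tau)\|_\infty=o(1),\qquad\text{and}\qquad v(X)\le\frac{D+o(1)}{2\Lambda}.$$

*Proof.* The mean of $\Lambda\nu$ is $Dw^2dA$ on $\mathcal A$. Thus $\mathbb E\Lambda\nu(Q)\le CD$ and $\mathbb ES_I=D(\delta-2\tau)$. Both variables are sums of independent nonnegative terms of size $\mathcal O(n^{2L-2\kappa})$. The scalar Chernoff bounds and a union bound prove the first two claims.

For $\|f\|=1$, the function $g=f^2$ has Bergman norm $(\int|g|^2dA)^{1/2}\le1$ by Carleman's inequality, and
$$\Lambda\operatorname{Var}X[f]=\Lambda\lambda^{-2}\sum_{a_j\in\mathcal A}(\operatorname{Re}g(a_j))^2 .$$
View the right side as a real quadratic form in $g$ on the Bergman space. Evaluation at $a$ has norm $w(a)$, so this is a sum of independent positive forms of norm $\mathcal O(n^{2L-2\kappa})$. Its mean is
$$D\int_{\mathcal A}(\operatorname{Re}g)^2dA=\frac D2\int_{\mathcal A}|g|^2dA+\frac D2\operatorname{Re}\big(g(0)^2\big)\int_{\mathcal A}dA\le\frac{D+o(1)}2\int_{\mathbb D}|g|^2dA .$$
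Apply the matrix Chernoff inequality on the polynomials of degree less than $n$. Since $L<1$, evaluation at points of $\mathcal A$ has superpolynomially small norm on their orthogonal complement. This proves the last claim. ∎

### D.1 A stack with many large singular values

Put $\omega=(1-3\eta)^2(1-\eta)$. The equation $-R'=\omega(R^3-R)/y$ with $R(L)=1/(\epsilon+\eta)$ has the solution
$$1-R(y)^{-2}=\big(1-(\epsilon+\eta)^2\big)(L/y)^{2\omega}.$$
It blows up at a point $y_\infty$ that tends to $L\sqrt{1-\epsilon^2}$ as $\eta\to0$. Fix a small $\eta>0$ with $y_\infty>\beta$. Let $D_0$ be a small absolute constant, and fix $y_0\in(y_\infty,L)$ so that
$$R(y_0)^2D_0(y_0-\beta)>2. \tag{20}$$
For a large fixed $J$, put $\delta=(L-y_0)/J$, $\tau=\eta\delta/2$, and $y_i=y_0+i\delta$.

Suppose for now that we have layers with margin $\tau$ that satisfy the conclusions of Lemma 6:

- $X_0$ on $[\beta,y_0]$, with intensity $D_0$;
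- $X_i$ on $[y_{i-1},y_i]$, with intensity $D_i=(1-3\eta)^2/y_i$, for $1\le i\le J$.

For $i\ge1$, the layer $X_i$ is $M$-light with $M=C/\beta$, and its density is $s_i+o(1)$, where $s_i=\omega\delta/y_i$. For small $\delta$, Lemma 4 gives whp
$$N(X_i,1-\eta)\le n^{3\delta+y_i-(1-2\eta)^2/D_i}<1 .$$
The same lemma gives $\|X_0\|\le1$ whp, provided that $D_0$ is small enough.

With $\zeta$ from Lemma 5, define
$$u_i=1-s_i-2\zeta,\qquad W_0=X_0,\qquad W_i=X_i+u_iW_{i-1}.$$
The upper bound in Lemma 5 and (3) give $N(W_i,1)\le N(W_{i-1},1)$ whp. Hence $\|W_J\|\le1$ whp.

Let $\hat\zeta$ be the constant of Lemma 5 for the lightness parameter $4R(y_0)^2M$. Set $R_J=R(L)$ and
$$R_{i-1}=\frac{R_iu_i}{1-R_i^2s_i+2\hat\zeta}=R_i+\frac{\omega\delta}{y_i}(R_i^3-R_i)+\mathcal O(\delta^{3/2}).$$
The expansion is uniform while $0<R_i\le2R(y_0)$. This is an Euler scheme for $R$ on $[y_0,L]$, so the discrete Gronwall inequality gives $R_i=R(y_i)+\mathcal O(\sqrt\delta)$ for all $i$. The lower bound in Lemma 5 and (3) then give, whp,
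$$N(R_iW_i,1)\ge N(R_{i-1}W_{i-1},1).$$
By (20) and Lemmas 2 and 3, for small $\delta$ we have whp $\|R_0X_0f\|>\|f\|$ for all nonzero polynomials of degree less than $n^\beta$. Therefore $N(R_0X_0,1)\ge n^\beta$. Altogether, whp,
$$\|W_J\|\le1,\qquad N(W_J,\epsilon+\eta)\ge n^\beta. \tag{21}$$

To realize $W_J$, note that $W_J=\sum_it_iX_i$ with $t_i=u_{i+1}\cdots u_J$. Give the $i$th annulus the density of Lemma 6 with intensity $t_i^2D_i$. Its series, divided by $t_i$, has whp the properties required of $X_i$. We call this rotation-invariant measure a *block*. Choose $c_0$ with $c_0t_i^2D_i\le\alpha$ for all $i$. The block is supported in $\{n^\beta<w<n\}$, and its density is at most $\alpha n^{(1-\alpha)\beta}\le\alpha w^{1-\alpha}$.

### D.2 A single distribution

Take positive $\beta_k\uparrow\beta_*$, and construct a block for each $\beta_k$ in a dimension $n_k$. Require that $n_{k+1}^{\alpha\beta_{k+1}}\ge kn_k$, which makes the blocks disjoint. Their total mass on $\{w>t\}$ is at most
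$$\int_{w>t}\alpha w^{1-\alpha}dA=\int_t^\infty\alpha w^{-1-\alpha}dw=t^{-\alpha},\qquad t\ge1 .$$
Placing the remaining mass at the origin gives a rotation-invariant $F\in\mathcal F(\alpha,1)$.

In dimension $n=n_k$, the probability that some pole falls in a later block is at most $1/k$. The poles in earlier blocks or at the origin have $w\le n_{k-1}$. Their contribution to $\mathbf H/\lambda$ has expected squared Hilbert–Schmidt norm at most
$$n\,n_{k-1}^2/\lambda^2\le n_{k-1}^2/(c_0\ln n),$$
which tends to zero as $n_k\to\infty$ with the earlier choices fixed. By (21) and Weyl's inequality, we can therefore choose each $n_k$ so large that
$$\mathbb P\big(\operatorname{rank}_\epsilon(\Gamma_{n_k})\ge n_k^{\beta_k}\big)\ge1-2/k .$$
Together with part (a), this proves part (b). ∎

## E Proof of Theorem 2

Put $z_j=|\xi_j|w_j$. By dominated convergence, $t^\alpha\mathbb P(z_1>t)$ tends to some $K_1\in(0,\infty)$. Let $\lambda=(K_1n)^{1/\alpha}$. The Poisson limit theorem for extremes [18] states that the decreasing order statistics of $z_j/\lambda$ converge in finite-dimensional distributions to $(E_k^{-1/\alpha})_{k\ge1}$. Here $E_1<E_2<\cdots$ are the arrival times of a unit-rate Poisson process.

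Fix $u>0$ and split $\mathbf H=\mathbf H_>+\mathbf H_\le$ according to whether $z_j>u\lambda$. The summands of $\mathbf H_\le$ are independent and symmetric, so
$$\lambda^{-2}\,\mathbb E\|\mathbf H_\le\|_{\rm HS}^2=n\lambda^{-2}\,\mathbb E\big[z_1^2\mathbf 1_{\{z_1\le u\lambda\}}\big]=\mathcal O(u^{2-\alpha}),$$
uniformly in $n$.

The number of summands of $\mathbf H_>$ is bounded in probability. Their poles approach the circle, since $\max_j|\xi_j|\le\Lambda$ whp. Given the moduli and the residues, the arguments of these poles are independent and uniform. Hence
$$|\langle k_i,k_j\rangle|=\frac{(w_iw_j)^{-1/2}}{|1-\bar a_ia_j|}\to0$$
in probability, simultaneously for all distinct pairs among them. The nonzero singular values of $\mathbf H_>$ therefore equal the corresponding $z_j$ up to factors tending to one in probability.

Let $n\to\infty$ and then $u\to0$. By Weyl's inequality, $(\sigma_k(\mathbf H)/\lambda)_{k\ge1}$ converges in finite-dimensional distributions to $(E_k^{-1/\alpha})_{k\ge1}$. For $k\ge1$, the ratio $E_1/E_{k+1}$ is distributed as the minimum of $k$ independent uniform variables on $[0,1]$. Thus
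$$\mathbb P\big(\operatorname{rank}_\epsilon(\Gamma_n)>k\big)=\mathbb P(\sigma_{k+1}>\epsilon\sigma_1)\to\mathbb P(E_1/E_{k+1}>\epsilon^\alpha)=(1-\epsilon^\alpha)^k .$$
The case $k=0$ holds because $\mathbf H\neq0$ almost surely. ∎
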